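# A dichotomy for the simultaneous convexification of bilinear functions over polytopes with given constraint matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which matrices $E$ and $F$ all products $y_jx_i$ can be convexified compactly over the polytopes $\{x \mid Ex\ge f\}\times\{y\mid Fy\ge g\}$, whatever the right-hand sides. The answer depends on one parameter of each matrix, its *simplex defect*, which equals 1 for a simplex and $n$ for an $n$-dimensional box. Let $E$ and $F$ be arbitrary real matrices with at most $m$ rows that define bounded polyhedra, and let $\rho$ be the smaller defect. We prove that, for the worst right-hand sides, the smallest linear extended formulation of the convex hull has size between $\exp(c\rho^{1/34})$ and $m^{3\rho+2}$. Hence formulations of quasi-polynomial size exist for all right-hand sides exactly when enumerating the vertices of one polytope provides them. We also show that bilinear programming has no polynomial algorithm over any efficiently constructible family of rational matrices in which both defects grow polynomially, unless SAT has randomized algorithms of subexponential running time.

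**Key words.** bilinear functions, convex hulls, extended formulations, disjoint bilinear programming, dichotomy

**AMS subject classifications.** 52B05, 90C26, 90C57, 90C60

## 1. Introduction.

Many optimization models multiply variables that belong to two separate polytopes. In network interdiction, the leader's decisions multiply the follower's dual variables [6]. Location-allocation and adjustable robust optimization lead to the same structure [23]. In such models, the constraint matrices describe the application, while the right-hand sides hold data such as supplies, rewards, and budgets.

Davarnia, Richard, and Tawarmalani [6] describe the simultaneous convex hull of bilinear functions when one polytope is arbitrary and the other is a simplex. Their aggregation weights come from a cone that does not involve the right-hand side, so one derivation serves every instance with the same matrices. They also note that any polytope can replace the simplex, at the price of one variable per vertex. This leaves a basic question. Is there a pair of constraint matrices whose convex hulls are compact for a different reason, when both polytopes can have exponentially many vertices?

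In this paper, we show that there is none. We define the *simplex defect* $\rho(E)$ of a matrix. It is small when, after a few linear forms are fixed, the system has few more distinct constraints than variables. For two real matrices that define bounded polyhedra and have at most $m$ rows, with smaller defect $\rho$, we obtain the following.

1. One of the two polytopes has at most $m^{3\rho}$ vertices. The convex hull therefore has a linear extended formulation of size $m^{3\rho+2}$ (Corollary 2.3).
2. For suitable right-hand sides, every linear extended formulation of the convex hull of all products has size at least $\exp(c\rho^{1/34})$, where $c>0$ is absolute (Theorem 3.9). No complexity assumption is used.
3. If rational matrices with $\rho\ge\kappa$ can be constructed in time polynomial in $\kappa$, then bilinear programming over them, with objective and right-hand sides as input, has no polynomial algorithm (Theorem 4.2). This assumes that, for some $\epsilon>0$, SAT instances of length $\ell$ cannot be solved in randomized time $2^{\ell^\epsilon}$.

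Convex hulls of bilinear functions have a long history. McCormick [16] gives the standard relaxation of one product over a box, and Sherali and Alameddine [22] strengthen it by multiplying pairs of constraints. A theorem of Aubrun, Lami, Palazuelos, and Plávala [1] implies that these constraint products describe the full hull only when one polytope is a simplex. That result covers every pair of polytopes, but only one relaxation. The bound of Fiorini et al. [9] covers every linear formulation, but it concerns the correlation polytope, which arises here as a face of the hull over two boxes. Khademnia and Davarnia [13] specialize the procedure of [6] to network polytopes. Tawarmalani [23] gives hierarchies that reach the hull for all pairs, possibly at exponential size. Other tractable cases restrict the objective rather than the constraints [18]. Reimers and Stougie [19] use the branch-width of the constraint matrix to enumerate vertices efficiently, but this parameter does not bound their number. We know of no earlier classification that covers all pairs of constraint matrices and all linear formulations.

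The main difficulty is that neither matrix can be designed, and neither need contain a box in any evident way. The rows may, for instance, be in general position and scaled arbitrarily. Our contribution is a structure theorem (Propositions 3.3 and 3.7) that extracts a weak form of a cube from every matrix of large defect. It uses the radial isotropic position of Barthe [4] and Forster [10], and a coherence estimate familiar from sparse recovery [7]. The step from two weak cubes to a lower bound adapts an argument of Fawzi [8]. The hardness result rests on a theorem of Khot [14].

Section 2 introduces the defect and proves the upper bounds. Section 3 presents a reduction procedure and derives the lower bound from it. Section 4 applies the procedure to computational complexity, and section 5 lists open questions. Three technical proofs are collected in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$ and $P(E,f)=\{x\mid Ex\ge f\}$. The submatrix of $E$ with rows in $I$ is $E_I$. A matrix $E$ with at least one column is *bounding* if $P(E,0)=\{0\}$. We denote by $v(E)$ the largest number of vertices of $P(E,f)$ over all $f$. We set $\Pi(A,b)=\{s\ge 0\mid As=b\}$. The extension complexity $\operatorname{xc}(X)$ is the least number of inequalities in a linear extended formulation of a polytope $X$. It does not increase on passing to a face or a projection. A *circuit* is a minimal linearly dependent set.

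## 2. The simplex defect.

For polytopes $P$ and $Q$, we consider

$$\mathcal S(P,Q)=\{(x;y;Z)\mid x\in P,\ y\in Q,\ Z=yx^\top\}.$$

The joint graph of any collection of bilinear functions over $P\times Q$ is a linear image of this set. For bounding matrices $E$ and $F$, we define

$$\operatorname{xc}(E,F)=\max_{f,g}\ \operatorname{xc}\big(\operatorname{conv}\mathcal S(P(E,f),P(F,g))\big),$$

where $f$ and $g$ range over the real vectors for which both polytopes are nonempty.

**Definition 2.1.** *Let $E\in\mathbb R^{m\times n}$ be bounding, and let $L$ be a subspace of $\mathbb R^n$. Let $\nu(E,L)$ be the number of distinct rays generated by the nonzero images of the rows of $E$ in $\mathbb R^n/L$, minus $n-\dim L$. The simplex defect of $E$ is*

$$\rho(E)=\min_L\ \{\dim L+\nu(E,L)\}.$$

The choices $L=\mathbb R^n$ and $L=\{0\}$ give $\rho(E)\le\min\{n,m-n\}$. A simplex has defect 1. A system that contains lower and upper bounds on all $n$ variables has defect $n$, because every quotient contains a basis and its negative.

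*Example 1.* Let $E^1$ and $E^2$ be the matrices whose rows are the linear forms

$$w_i\pm z\quad(i\in[q]),\qquad -\textstyle\sum_{i\in[q]} w_i, \tag{2.1}$$

$$w_i\pm z_i,\quad w_{i+1}\pm z_i\quad(i\in[q]),\qquad -\textstyle\sum_{i\in[q+1]} w_i, \tag{2.2}$$

respectively. Both model absolute values under a budget, and in both $n$ and $m-n$ grow linearly with $q$. Once $z$ is fixed, the rows of (2.1) reduce to those of a simplex, so $\rho(E^1)\le2$. We will see that $E^2$ behaves like a box.

**Proposition 2.2.** *If $E\in\mathbb R^{m\times n}$ is bounding, then $v(E)\le m^{3\rho(E)}$.*

*Proof.* Let $L$ attain the minimum in Definition 2.1, and set $l=\dim L$ and $\nu=\nu(E,L)$. Group the rows outside $L$ into $n-l+\nu$ classes according to their rays in $\mathbb R^n/L$. Scale them so that rows in one class are equal modulo $L$.

Fix $f$. The difference of two slacks in one class is an affine function of the orthogonal projection of $x$ onto $L$. The nonconstant differences define at most $\binom m2$ hyperplanes, which divide $L$ into at most $m^{2l}$ closed regions. For each region and each class, choose a representative row whose slack is smallest in its class throughout the region.

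Let $x$ be a vertex that projects into a given region. If a class contains a row that is tight at $x$, then its representative is tight. The tight rows span $\mathbb R^n$, so some $n-l$ tight representatives form a basis of $\mathbb R^n/L$. There are at most $\binom{n-l+\nu}{\nu}\le m^\nu$ choices for them. Together with $l$ further tight rows, they determine $x$. Hence there are at most $m^{2l}m^\nu m^l$ vertices. $\square$

**Corollary 2.3.** *Let $E$ and $F$ be bounding matrices with at most $m$ rows, and let $\rho=\min\{\rho(E),\rho(F)\}$. Then $\operatorname{xc}(E,F)\le m^{3\rho+2}$. For rational data, a bilinear function with linear terms can be optimized over $P(E,f)\times P(F,g)$ in time $m^{3\rho}$ times a polynomial in the input length.*

*Proof.* Assume that $\rho=\rho(E)$, and let $x^1,\dots,x^V$ be the vertices of $P(E,f)$. As in [3, 6], the convex hull consists of the points $\sum_j(\zeta_jx^j;\,y^j;\,y^j(x^j)^\top)$ with $Fy^j\ge\zeta_jg$, $\zeta\ge0$, and $\sum_j\zeta_j=1$. This formulation has at most $(m+1)V\le m^{3\rho+2}$ inequalities.

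The algorithm does not need to know $L$. Relax $f$ by a lexicographic perturbation, and enumerate the feasible bases by pivoting [2]. Proposition 2.2 applies to the perturbed polytope, so there are at most $m^{3\rho}$ such bases. They yield all vertices of $P(E,f)$, and it remains to solve one linear program in $y$ for each. $\square$

## 3. Reduction procedure.

A change of right-hand side can make a constraint irrelevant, and passing to a face can make it an equation. The next definition records what these operations produce.

**Definition 3.1.** *A matrix $E$ carries a matrix $A$ if there are disjoint row sets $I$ and $T$, and a diagonal matrix $\Lambda$ with positive diagonal, such that $\{\Lambda E_Ix\mid E_Tx=0\}=\ker A$.*

This property is preserved when we scale columns of $A$ by positive numbers or multiply $A$ on the left by an invertible matrix. It is also preserved when we delete a column, since the corresponding row can be moved from $I$ to $T$.

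**Lemma 3.2.** *Assume that a bounding matrix $E$ carries $A$, and let $W$ be a finite nonempty subset of $\Pi(A,b)$. Then there are $f$, a face $\Phi$ of $P(E,f)$, and an affine map $s$ that is nonnegative on $P(E,f)$, such that $W\subseteq s(\Phi)\subseteq\Pi(A,b)$.*

*Proof.* Choose $s^0$ with $As^0=b$. Set $f_I=-\Lambda^{-1}s^0$, $f_T=0$, and $s(x)=s^0+\Lambda E_Ix$. For each $w\in W$, there is $x^w$ with $E_Tx^w=0$ and $s(x^w)=w$. Choose the other components of $f$ small enough that every $x^w$ is feasible, and let $\Phi=\{x\in P(E,f)\mid E_Tx=0\}$. $\square$

We look for carried matrices of two kinds. A matrix is *$k$-triangular* if it is the coefficient matrix of a system

$$s_j+\bar s_j-\sum_{i<j}\gamma_{ji}s_i=b_j\quad(j\in[k]),\qquad\text{where }\sum_{i<j}|\gamma_{ji}|\le\tfrac14. \tag{3.1}$$

When every $b_j$ equals $3/2$, induction on $j$ shows that the nonnegative solutions satisfy

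$$[0,1]^k\subseteq\operatorname{proj}_{(s_1,\dots,s_k)}\Pi(A,b)\subseteq[0,2]^k. \tag{3.2}$$

A matrix is *$(r,t)$-dense* if it has $r$ rows and its columns can be partitioned into $t$ bases of $\mathbb R^r$.

Given $E\in\mathbb R^{m\times n}$ and positive integers $k,r,t$, the *reduction procedure* starts with $L_0=\{0\}$ and performs the following steps for $j=1,\dots,k$.

1. Select a set $I$ of $n-\dim L_{j-1}+r$ rows whose images in $\mathbb R^n/L_{j-1}$ are nonzero, lie on distinct rays, and span the quotient.
2. Let the rows of $A$ be a basis of the $r$-dimensional space $\{\alpha\in\mathbb R^I\mid\alpha^\top E_I\in L_{j-1}\}$.
3. Greedily remove disjoint bases from the columns of $A$. If $t$ bases are found, return the matrix that they form.
4. Otherwise, select a set $C_j\subseteq I$ of at most $tr$ rows whose images form a circuit. Let $L_j$ be the span of $L_{j-1}$ and these rows.

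*Example 1 (continued).* The four rows of (2.2) that contain $z_i$ form a circuit, since

$$(w_i+z_i)+(w_{i+1}-z_i)=(w_i-z_i)+(w_{i+1}+z_i).$$

The circuits with odd $i$ have no variables in common. In Definition 3.1, place the two rows on the left in $I$ and the two on the right in $T$. We obtain (3.1) with $k=\lceil q/2\rceil$ and $\gamma=0$. For a suitable $f$, a face of $P(E^2,f)$ therefore projects onto a cube of dimension $\lceil q/2\rceil$.

Short circuits need not exist. If the rows of $E$ are in general linear position, then every circuit spans $\mathbb R^n$. Step 3 handles such matrices.

**Proposition 3.3.** *If $E$ is bounding and $\rho(E)\ge ktr$, then $E$ carries a $k$-triangular matrix or an $(r,t)$-dense matrix. For rational $E$, this matrix and the corresponding $I,T,\Lambda$ can be computed in polynomial time.*

*Proof.* In iteration $j$, we have $\dim L_{j-1}\le(k-1)tr$. Hence $\nu(E,L_{j-1})\ge r$, and step 1 is possible. The matrix of step 2 is carried by $E$, with $T=C_1\cup\dots\cup C_{j-1}$. Indeed, its row space is the orthogonal complement of $\{E_Ix\mid x\in L_{j-1}^\perp\}$. We are therefore done if step 3 returns a matrix.

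If it does not, then fewer than $tr$ columns were removed, and the remaining columns do not span $\mathbb R^r$. Some nonzero vector in the row space of $A$ is thus supported on the removed columns. Its support contains a circuit, so step 4 is possible.

Assume that all $k$ iterations are completed. The linear dependency of $C_j$ modulo $L_{j-1}$ has two coefficients of the same sign. This is immediate if $|C_j|\ge3$. If $|C_j|=2$, it holds because the two rays are distinct. Call the corresponding rows $a_j$ and $\bar a_j$. Let $I$ consist of these $2k$ rows, and let $T$ consist of the other rows of $C_1,\dots,C_k$.

For each $j$, the rows in $\bigcup_{i\le j}(C_i\setminus\{\bar a_i\})$ form a basis of $L_j$. On the subspace $E_Tx=0$, the values of $a_1,\dots,a_k$ are therefore arbitrary. Moreover, a positive combination of $a_j$ and $\bar a_j$ equals a linear combination of $a_1,\dots,a_{j-1}$ there. After positive scaling, these relations are the homogeneous equations of (3.1), except for the bound on $\gamma$. Dividing $s_j$ and $\bar s_j$ by $\Gamma^j$ replaces $\gamma_{ji}$ by $\gamma_{ji}\Gamma^{i-j}$, so a large $\Gamma$ gives the bound.

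All steps use Gaussian elimination on data obtained directly from rows of $E$, and $\Gamma$ can be chosen of polynomial encoding length. $\square$

### 3.1. Derivation of the lower bound.

Our goal is Theorem 3.9, which bounds $\operatorname{xc}(E,F)$ from below in terms of the smaller defect. We first show that both outcomes of the procedure lead to the following structure.

**Definition 3.4.** *Let $d\ge\lambda\ge1$ be integers. A polyhedron $P$ is $(\lambda,d)$-spread if there are affine functions $u,p_1,\dots,p_d$ such that*

*(i) $u\ge1$ and $0\le p_j\le(d/\lambda)u$ on $P$ for every $j$, and*

*(ii) for every $a\in\{0,1\}^d$, some $x^a\in P$ satisfies $p(x^a)=a$ and $u(x^a)\le2$.*

Condition (ii) alone is satisfied by a large simplex. Condition (i) excludes this by requiring that, relative to $u$, no coordinate can hold more than a $1/\lambda$ share of the mass $d$.

We use two ancillary results, both proved in the appendix. The first is an approximate form of radial isotropic position [4, 10]; see [11] for related algorithms.

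**Lemma 3.5.** *Let $a_1,\dots,a_{tr}$ be the columns of an $(r,t)$-dense matrix. There is a positive definite matrix $H$ such that the unit vectors $v_i=H^{-1/2}a_i/\|H^{-1/2}a_i\|$ satisfy*

$$\frac t2\le\sum_i\langle\theta,v_i\rangle^2\le2t\qquad\text{for every unit vector }\theta. \tag{3.3}$$

*For rational columns, a rational $H$ can be computed in polynomial time.*

**Lemma 3.6.** *Let $A\in\mathbb R^{r\times12r}$ be nonzero. There are $b$ and a set $K$ of $r$ columns such that every $a\in\{0,1\}^K$ extends to a vector $s^a\in[0,1]^{12r}$ with $As^a=b$.*

**Proposition 3.7.** *Let $\lambda$ be a positive integer, and let $E$ be bounding with $\rho(E)\ge10^{12}\lambda^{11}$. Then, for some $f$, a face of $P(E,f)$ is $(\lambda,d)$-spread with $d\le4\cdot10^4\lambda^5$.*

*Proof.* Set $k=\lambda$, $r=4\cdot10^4\lambda^5$, and $t=192r$, so that $ktr\le\rho(E)$. By Lemma 3.2, it suffices to find a carried matrix $A$ and a vector $b$ for which $\Pi(A,b)$ is spread. Apply Proposition 3.3. For a triangular matrix, (3.2) gives the result with $d=\lambda$, $p_j=s_j$, and $u=2$.

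Otherwise, Lemma 3.5 shows that $E$ carries a matrix with $192r^2$ unit columns $v_i$ that satisfy (3.3). Set $\mu=1/(12\lambda)$. Call $i$ and $i'$ *neighbors* if $|\langle v_i,v_{i'}\rangle|\ge\mu$, so that each index is its own neighbor. Call an index *popular* if it has at least $8r$ neighbors.

*Case 1: at most half of the indices are popular.* Among the other indices, greedily select a set $J$ of $12r$ indices, no two of which are neighbors. This is possible because there are at least $96r^2$ candidates, and each selection discards fewer than $8r$. Let $A$ consist of the columns in $J$, and take $b$, $K$, and $s^a$ from Lemma 3.6. Let $s^0$ be the vector for $a=0$.

Let $s\in\Pi(A,b)$ and $j\in K$. Taking the inner product of $A(s-s^0)=0$ with $v_j$ gives

$$s_j=-\sum_{i\ne j}\langle v_j,v_i\rangle(s_i-s^0_i)\le\mu(\mathbf 1^\top s+12r).$$

Set $u=1+\mathbf 1^\top s/(12r)$. Then $s_j\le(r/\lambda)u$ and $u(s^a)\le2$. Definition 3.4 holds with $d=r$ and the functions $s_j$ for $j\in K$.

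*Case 2: more than half of the indices are popular.* Set $d=2\lambda$ and $\delta=\mu/d$. We first construct unit vectors $\theta_1,\dots,\theta_d$ and sets $J_1,\dots,J_d$ of $r+1$ indices each, such that

$$\langle\theta_j,v_i\rangle\ge\mu\quad\text{and}\quad|\langle\theta_{j'},v_i\rangle|\le\delta\qquad\text{for }i\in J_j\text{ and }j'\ne j. \tag{3.4}$$

For each popular index $c$, fix $\theta(c)\in\{v_c,-v_c\}$ and a set $N(c)$ of $4r$ indices $i$ with $\langle\theta(c),v_i\rangle\ge\mu$. Draw popular indices $c_1,\dots,c_{2d}$ independently and uniformly. Call $i\in N(c_j)$ *spoiled* for $j$ if $|\langle v_{c_{j'}},v_i\rangle|>\delta$ for some $j'\ne j$.

By (3.3), at most $2t/\delta^2$ columns have inner product exceeding $\delta$ in absolute value with a given $v_i$. There are at least $tr/2$ popular indices. Conditionally on $c_j$, the expected number of indices spoiled for $j$ is thus at most

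$$4r\cdot2d\cdot\frac4{r\delta^2}=36864\lambda^5\le r.$$

By Markov's inequality, this number is at most $2r$ with probability at least $1/2$. For some outcome, at least $d$ of the sets $N(c_j)$ therefore contain $r+1$ unspoiled indices. This proves (3.4). The sets $J_j$ are disjoint because $\delta<\mu$.

Let $A$ consist of the columns in $\bigcup_jJ_j$. Since $|J_j|>r$, there is a nonzero $w^j\in\ker A$ supported on $J_j$. Write $w^j=w^{j,1}-w^{j,0}$ for its decomposition into positive and negative parts. Then $Aw^{j,1}=Aw^{j,0}$, and by (3.4) this vector has positive inner product with $\theta_j$. Scale $w^j$ so that this inner product is 1. It follows that $\mathbf 1^\top w^{j,0}$ and $\mathbf 1^\top w^{j,1}$ are at most $1/\mu$. Define

$$b=\sum_jAw^{j,1},\qquad p_j(s)=\sum_{i:\,w^j_i>0}\langle\theta_j,v_i\rangle s_i,\qquad u(s)=1+\delta\,\mathbf 1^\top s.$$

For $a\in\{0,1\}^d$, the point $s^a=\sum_jw^{j,a_j}$ lies in $\Pi(A,b)$ and satisfies $p(s^a)=a$ and $u(s^a)\le2$. For every $s\in\Pi(A,b)$, (3.4) gives

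$$0\le p_j(s)\le\sum_{i\in J_j}\langle\theta_j,v_i\rangle s_i\le\langle\theta_j,b\rangle+\delta\,\mathbf 1^\top s\le1+\frac{\delta d}\mu+\delta\,\mathbf 1^\top s\le2u(s).$$

Since $d/\lambda=2$, Definition 3.4 holds. $\square$

**Proposition 3.8.** *Let the polytopes $P$ and $Q$ be $(\lambda,d)$-spread and $(\lambda,d')$-spread, respectively, and let $D=\max\{d,d'\}$. Then $R=\operatorname{xc}(\operatorname{conv}\mathcal S(P,Q))$ satisfies*

$$\ln\big(36(R+1)\big)\ge\frac1{90}\left(\frac\lambda{\ln3D}\right)^{1/3}.$$

The proof, in the appendix, follows that of Theorem 2 in [8]. Condition (i) of Definition 3.4 turns most sign matrices into valid inequalities. On the points of condition (ii), the slacks of these inequalities have a correlation that no short sum of nonnegative rank-one matrices can reproduce.

**Theorem 3.9.** *There is an absolute constant $c>0$ with the following property. Let $E$ and $F$ be real bounding matrices with at most $m$ rows, and let $\rho=\min\{\rho(E),\rho(F)\}$. Then*

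$$\exp\big(c\rho^{1/34}\big)\le\operatorname{xc}(E,F)\le m^{3\rho+2}.$$

*Proof.* The upper bound is Corollary 2.3. Since $\operatorname{xc}(E,F)\ge2$, we may assume, by decreasing $c$, that $\rho$ exceeds any given constant. Let $\lambda=\lfloor(10^{-12}\rho)^{1/11}\rfloor$. Proposition 3.7 gives right-hand sides $f,g$ and spread faces $\Phi\subseteq P(E,f)$ and $\Phi'\subseteq P(F,g)$, with $D\le4\cdot10^4\lambda^5$.

The polytope $\operatorname{conv}\mathcal S(\Phi,\Phi')$ is a face of $\operatorname{conv}\mathcal S(P(E,f),P(F,g))$. Proposition 3.8 therefore yields $\ln\operatorname{xc}(E,F)=\Omega\big(\rho^{1/33}/(\ln\rho)^{1/3}\big)$, which implies the claim. $\square$

Because $\operatorname{xc}(E,E)\le v(E)^2$, we also obtain $v(E)\ge\exp(\frac c2\rho(E)^{1/34})$. Combined with Proposition 2.2, this gives the dichotomy.

**Corollary 3.10.** *Consider any family of pairs $(E,F)$ of bounding matrices, and let $m$ denote the larger number of rows in a pair. If one of the quantities*

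$$\ln\operatorname{xc}(E,F),\qquad\min\{\rho(E),\rho(F)\},\qquad\ln\min\{v(E),v(F)\}$$

*is bounded on the family by a polynomial in $\ln m$, then so are the other two.*

### 3.2. Variations and scope.

*Remark 1.* The polytope $\Xi$ of [6] includes bounds on all $n$ variables, so its matrix has defect $n$. If the simplex of [6] is replaced by a polytope with matrix $F$, Theorem 3.9 applies with $\rho=\min\{n,\rho(F)\}$. The variable bounds count here as right-hand sides, as they do in branch-and-bound.

*Remark 2.* Equations should be eliminated before the defect is computed. For a bounded system $As=b$, $s\ge0$ with $\ker A\ne\{0\}$, let the columns of $E$ be a basis of $\ker A$. Varying $f$ then amounts to varying $b$, and $\rho(E)\le\operatorname{rank}A$.

*Remark 3.* The result extends to multilinear functions over $\ell\ge2$ polytopes, with all products of at most one variable from each. Let $\rho$ be the second largest defect. The lower bound follows by projecting onto the two blocks of largest defect. Enumerating the vertices of all blocks but one of largest defect gives the upper bound $m^{3(\ell-1)\rho+2}$.

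*Remark 4.* The lower bound chooses the right-hand sides and uses all products $y_jx_i$. It does not exclude compact hulls for particular right-hand sides or particular collections of bilinear functions.

## 4. Complexity of disjoint bilinear programs.

Theorem 3.9 concerns linear formulations only. We now give a conditional result that covers all algorithms for

$$\max\{y^\top Cx+\alpha^\top x+\beta^\top y\mid Ex\ge f,\ Fy\ge g\}. \tag{4.1}$$

A *balanced biclique* of size $\omega$ in a bipartite graph is a complete bipartite subgraph with $\omega$ vertices on each side. We use the following theorem of Khot [14]; see [15] for a recent account of the problem. For every $\epsilon>0$ there is $\gamma>0$ such that, unless SAT instances of length $\ell$ can be solved in randomized time $2^{\ell^\epsilon}$, no randomized polynomial algorithm approximates the largest balanced biclique within a factor $q^\gamma$ in graphs with $q$ vertices on each side.

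The reduction needs a polytope that distinguishes small supports from random large ones.

**Proposition 4.1.** *There is an absolute integer constant $c_0$ with the following property. Let $r$ be a positive integer, let $h=c_0r^3$, and let $N\ge h$ be a multiple of $r$. Given a rational bounding matrix $E$ with $\rho(E)\ge N^2$, a randomized polynomial algorithm computes $f$, a face $\Phi$ of $P(E,f)$, and affine functions $w,p_1,\dots,p_N$ that are nonnegative on $P(E,f)$. With probability at least $0.99$, they satisfy the following.*

*(i) If $x\in\Phi$ and $w(x)>1/3$, then at least $r$ of the values $p_j(x)$ are positive.*

*(ii) If $U$ consists of $h$ independent uniform samples from $[N]$, then, with probability at least $0.99$, some $x\in\Phi$ satisfies $w(x)\ge1$ and $p_j(x)=0$ for all $j\notin U$.*

*Proof.* Apply Proposition 3.3 with $k=N$ and $t=N/r$. In both outcomes we will choose a rational $b$ and apply Lemma 3.2, with $W$ the vertex set of $\Pi(A,b)$ and $p_j=s_j$. The set $W$ need not be listed. The points $x^w$ in that lemma can be taken of polynomial encoding length, so the remaining components of $f$ can be set to one sufficiently negative number of polynomial length.

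For a triangular matrix, take $b_j=3/2$ and $w=\frac1{6r}\sum_js_j$. Here $\Pi(A,b)$ is bounded, so $s(\Phi)=\Pi(A,b)$. Property (i) follows from $s_j\le2$. By (3.2), the point required in (ii) exists whenever $|U|\ge6r$. The first $6r$ samples are distinct with probability at least $1-18r^2/N$, which suffices for large $c_0$.

For a dense matrix with columns $a_i$, take $w=1$, and compute $H$ and define $v_i$ as in Lemma 3.5. For each $i$, fix an arithmetic progression of $2^{N+7}$ rationals $z$ of polynomial length with $z\|H^{-1/2}a_i\|\in[1,2]$. Draw $z_i$ uniformly from it, independently for each $i$, and set $b=\sum_iz_ia_i$.

The columns span at most $2^N$ proper subspaces. Each misses some column, and hence contains $b$ with probability at most $2^{-N-7}$. With probability at least $0.99$, every solution of $As=b$ therefore has at least $r$ nonzero entries. This proves (i).

For (ii), write $\hat b=H^{-1/2}b=\sum_i\zeta_iv_i$, where $\zeta_i\in[1,2]$. Let $\theta$ be a unit vector with $\langle\theta,\hat b\rangle\ge0$, and let $J_\theta=\{i\mid\langle\theta,v_i\rangle>0\}$. By (3.3),

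$$2|J_\theta|\ge\sum_{i\in J_\theta}\zeta_i\langle\theta,v_i\rangle\ge\frac12\sum_i\zeta_i|\langle\theta,v_i\rangle|\ge\frac12\sum_i\langle\theta,v_i\rangle^2\ge\frac t4.$$

Thus $|J_\theta|\ge N/(8r)$. These sets form a family of VC-dimension at most $r$. By the $\epsilon$-net theorem [12], $O(r^2\ln 2r)$ uniform samples meet all of them with probability at least $0.99$. In that event, Farkas' lemma places $b$ in the cone of the sampled columns. Some vertex of $\Pi(A,b)$ is then supported on $U$. $\square$

**Theorem 4.2.** *Assume that rational bounding matrices $E^\kappa$ and $F^\kappa$, both of defect at least $\kappa$, can be computed in time polynomial in $\kappa$. Assume also that an optimal solution of every feasible rational instance of (4.1) with these matrices can be found in time polynomial in $\kappa$ and the length of $(C,\alpha,\beta,f,g)$. Then, for every $\epsilon>0$, SAT instances of length $\ell$ can be solved in randomized time $2^{\ell^\epsilon}$.*

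*Proof.* Fix a positive integer $\sigma$. By Khot's theorem, it suffices to approximate the largest balanced biclique within $q^{4/\sigma}$. We use a randomized graph product in the manner of Berman and Schnitger [5].

Let the graph have sides $V$ and $V'$ of size $q$, which we may assume is large. By trying all values, we may also assume that the optimal size $\omega\ge1$ is known. Set $r=6q$ and $h=c_0r^3$. Let $N$ be the smallest multiple of $r$ that is at least $2h(q/\omega)^\sigma$, so that $N\le3h(q/\omega)^\sigma$. Apply Proposition 4.1 to $E^\kappa$ and $F^\kappa$ with $\kappa=N^2$, using primes for the objects obtained from $F^\kappa$.

Label each $p_j$ with a uniform element of $V^\sigma$ and each $p'_{j'}$ with a uniform element of $(V')^\sigma$, all independently. Say that $(j,j')$ is a *conflict* if some vertex in the first label is not adjacent to some vertex in the second. Let $\psi(x,y)$ be the sum of the slacks of the rows that define $\Phi$ and $\Phi'$, plus the sum of $p_j(x)p'_{j'}(y)$ over all conflicts. This function is nonnegative on the feasible region. Solve (4.1) with the objective

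$$3w(x)w'(y)-w(x)-w'(y)-M\psi(x,y). \tag{4.2}$$

Here $M$ is chosen so that (4.2) is negative at every pair of vertices with $\psi>0$. Vertices have polynomial encoding length, so such an $M$ can be computed. Two linear programs convert any optimal solution into an optimal pair of vertices $(x^*,y^*)$.

We first show that the optimal value is likely to be positive. Fix an optimal biclique. On each side, the number of labels contained in it is binomial with mean at least $2h$, and so is at least $h$ with probability $1-o(1)$. Given its size, the set of such indices is a uniform subset of $[N]$. It can therefore be coupled to contain the sample $U$ of Proposition 4.1(ii). With probability at least $0.9$, both constructions succeed and some feasible pair has $\psi=0$ and $w,w'\ge1$. The value of (4.2) at this pair is at least 1.

In this event, $\psi(x^*,y^*)=0$ and $3ww'>w+w'$ at $(x^*,y^*)$. Since $w,w'\ge0$, both exceed $1/3$. By Proposition 4.1(i), at least $r$ functions are positive on each side. No two of them conflict, so the vertices in their labels form a complete bipartite subgraph with sides $X\subseteq V$ and $X'\subseteq V'$.

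It remains to bound its size. If $Y\subseteq V$ satisfies $N(|Y|/q)^\sigma\le q$, then the number of labels contained in $Y$ is binomial with mean at most $q$. By Chernoff's bound, it reaches $6q$ with probability at most $2^{-6q}$. With probability $1-o(1)$, this happens for no such $Y$, and likewise in $V'$. Hence

$$\min\{|X|,|X'|\}>q\,(q/N)^{1/\sigma}\ge\omega\,(3h)^{-1/\sigma}\ge\omega\,q^{-4/\sigma}$$

for large $q$. This is the required approximation. $\square$

## 5. Conclusion.

Up to quasi-polynomial size, we have classified the pairs of constraint matrices for which all bilinear products admit compact linear formulations for every right-hand side. They are the pairs in which one matrix has small simplex defect. In that case, the problem reduces to the setting of [6] by vertex enumeration.

Several questions remain open. The exponent $1/34$ is unlikely to be optimal, and two boxes show that it cannot exceed 1. We have no unconditional bound for semidefinite formulations, and Theorem 4.2 uses an assumption stronger than $\mathrm P\ne\mathrm{NP}$. Finally, our methods do not decide whether a similar dichotomy holds for every pair of individual polytopes, with the right-hand sides fixed.

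## 6. Appendix.

*Proof of Lemma 3.5.* For positive weights $w_i$, define

$$H=\sum_iw_ia_ia_i^\top,\qquad\ell_i=w_ia_i^\top H^{-1}a_i,\qquad\Psi(w)=\frac{\det H}{\prod_iw_i^{1/t}}.$$

Let $B_1,\dots,B_t$ be the square matrices formed by the disjoint bases. For each $j$, $\det H$ is at least $(\det B_j)^2$ times the product of the weights of the columns of $B_j$. Taking the geometric mean gives $\Psi(w)\ge\prod_j|\det B_j|^{2/t}>0$.

Start with $w=\mathbf 1$. If some $\ell_i<1/(2t)$, double $w_i$. This multiplies $\Psi$ by $(1+\ell_i)2^{-1/t}$. If some $\ell_i>2/t$, halve $w_i$. This multiplies $\Psi$ by $(1-\ell_i/2)2^{1/t}$. Both factors are at most $e^{-1/(6t)}$, so the process stops. For rational data it stops after polynomially many steps.

At termination, $1/(2t)\le\ell_i\le2/t$ for all $i$. Since $\sum_i\ell_iv_iv_i^\top$ is the identity matrix, (3.3) follows. $\square$

*Proof of Lemma 3.6.* We measure volume in the column space of $A$. The volume of the zonotope $A[0,1]^{12r}$ is the sum of the volumes of the parallelotopes spanned by the column bases [21]. Let $B$ index a basis whose parallelotope has the largest volume $\Delta$. The zonotope then has volume at most $\binom{12r}r\Delta\le(12e)^r\Delta$.

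Each assignment of zeros and ones to the coordinates outside $B$ gives a translate of this parallelotope inside the zonotope. There are at least $2^{11r}$ assignments. Some point $b$ therefore lies in the translates of at least $2^{11r}/(12e)^r>(12e)^r$ assignments. Each of these extends to a solution of $As=b$ in $[0,1]^{12r}$.

The Sauer–Shelah lemma [20] states that a family of more than $\sum_{i<r}\binom ni$ binary vectors of length $n$ takes all patterns on some $r$ coordinates. For $n\le12r$, this sum is at most $(12e)^r$, which completes the proof. $\square$

*Proof of Proposition 3.8.* Let $u,p$ and $u',p'$ be the functions of Definition 3.4 for $P$ and $Q$. Set $\xi=2p-\mathbf 1$ and $\bar u=u+\frac1d\sum_jp_j$. Define $\eta$ and $\bar u'$ on $Q$ in the same way. On $P$, we have

$$\|\xi\|_\infty\le2(d/\lambda)\bar u,\qquad\|\xi\|_1\le2d\bar u.$$

Hence $\lambda\xi/(2d\bar u)$ is a convex combination of vectors in $\{0,\pm1\}^d$ with at most $\lambda$ nonzero entries. There are at most $(3D)^\lambda$ such vectors. The same holds for $\eta$.

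Let $G$ be uniform in $\{\pm1\}^{d'\times d}$. For two such sparse vectors $z$ and $z'$, the number $z'^\top Gz$ is a sum of at most $\lambda^2$ independent signs. By Hoeffding's inequality, it exceeds $3\lambda\sqrt{\lambda\ln3D}$ in absolute value with probability at most $2(3D)^{-9\lambda/2}$. A union bound shows that at least half of all sign matrices satisfy

$$|\eta(y)^\top G\xi(x)|\le\tau\,\bar u(x)\bar u'(y)\quad\text{on }P\times Q,\qquad\text{where }\tau=12dd'\sqrt{\frac{\ln3D}\lambda}. \tag{6.1}$$

Let $\mathcal G$ be the set of sign matrices that satisfy (6.1). Note that $\mathcal G=-\mathcal G$.

By Definition 3.4(ii), every pair of sign vectors $(\xi,\eta)$ is attained at a point of $P\times Q$ where $\bar u,\bar u'\in[1,3]$. Fix one such point for each pair, and define

$$M(G;\xi,\eta)=\tau\bar u\bar u'+\eta^\top G\xi\in[0,18\tau],\qquad G\in\mathcal G.$$

For each $G$, these are the slacks of a valid linear inequality for $\operatorname{conv}\mathcal S(P,Q)$. By Yannakakis' factorization theorem [24], $M$ is a sum of at most $R+1$ nonnegative rank-one matrices.

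Let $\mathbb P$ be the probability distribution on triples $(G,\xi,\eta)$ that is proportional to $M$. The average of $M$ lies in $[\tau,9\tau]$. The average of $M\cdot\eta^\top G\xi$ equals $dd'$, because the term that is odd in $G$ cancels. Therefore

$$\mathbb E_{\mathbb P}[\eta^\top G\xi]\ge\frac{dd'}{9\tau}=\frac1{108}\sqrt{\frac\lambda{\ln3D}}. \tag{6.2}$$

The factorization expresses $\mathbb P$ as a mixture of at most $R+1$ distributions $\mathbb P_l$, with weights $\pi_l>0$, under each of which $G$ is independent of $(\xi,\eta)$. The density of $\mathbb P$ with respect to the uniform distribution on all sign triples is at most 36. Under $\mathbb P_l$, the densities of $G$ and of $(\xi,\eta)$ are thus at most $36/\pi_l$.

We now use the hypercontractive inequality [17]. For a function $\phi$ on a discrete cube and $0<\epsilon\le1$, it implies that the vector of Fourier coefficients of degree $j$ has Euclidean norm at most $\epsilon^{-j/2}\|\phi\|_{1+\epsilon}$. If $\phi$ is a density bounded by $B\ge e$, then $\|\phi\|_{1+\epsilon}\le B^\epsilon$. The choice $\epsilon=1/\ln B$ gives the bound $e(\ln B)^{j/2}$. Applying this with $j=1$ to $G$ and with $j=2$ to $(\xi,\eta)$, we obtain

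$$\mathbb E_{\mathbb P_l}[\eta^\top G\xi]\le\big\|\mathbb E_{\mathbb P_l}[G]\big\|_F\,\big\|\mathbb E_{\mathbb P_l}[\eta\xi^\top]\big\|_F\le e^2\ln^{3/2}(36/\pi_l).$$

The function $\ln^{3/2}$ is concave on $[36,\infty)$. Jensen's inequality therefore gives

$$\mathbb E_{\mathbb P}[\eta^\top G\xi]\le e^2\ln^{3/2}\big(36(R+1)\big).$$

The result follows from (6.2), since $(108e^2)^{2/3}<90$. $\square$

## References

[1] G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala, *Entangleability of cones*, Geom. Funct. Anal., 31 (2021), pp. 181–205.

[2] D. Avis and K. Fukuda, *A pivoting algorithm for convex hulls and vertex enumeration of arrangements and polyhedra*, Discrete Comput. Geom., 8 (1992), pp. 295–313.

[3] E. Balas, *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89 (1998), pp. 3–44.

[4] F. Barthe, *On a reverse form of the Brascamp–Lieb inequality*, Invent. Math., 134 (1998), pp. 335–361.

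[5] P. Berman and G. Schnitger, *On the complexity of approximating the independent set problem*, Inform. and Comput., 96 (1992), pp. 77–94.

[6] D. Davarnia, J.-P. P. Richard, and M. Tawarmalani, *Simultaneous convexification of bilinear functions over polytopes with application to network interdiction*, SIAM J. Optim., 27 (2017), pp. 1801–1833.

[7] D. L. Donoho and M. Elad, *Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization*, Proc. Natl. Acad. Sci. USA, 100 (2003), pp. 2197–2202.

[8] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021); theorem numbering as in arXiv:1811.09649.

[9] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[10] J. Forster, *A linear lower bound on the unbounded error probabilistic communication complexity*, J. Comput. System Sci., 65 (2002), pp. 612–625.

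[11] M. Hardt and A. Moitra, *Algorithms and hardness for robust subspace recovery*, in Proceedings of the 26th Conference on Learning Theory, 2013.

[12] D. Haussler and E. Welzl, *$\epsilon$-nets and simplex range queries*, Discrete Comput. Geom., 2 (1987), pp. 127–151.

[13] E. Khademnia and D. Davarnia, *Convexification of bilinear terms over network polytopes*, Math. Oper. Res., 50 (2025).

[14] S. Khot, *Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique*, SIAM J. Comput., 36 (2006), pp. 1025–1071.

[15] P. Manurangsi, *Improved Approximation Algorithm for Maximum Balanced Biclique*, preprint, arXiv:2604.27141, 2026.

[16] G. P. McCormick, *Computability of global solutions to factorable nonconvex programs: Part I. Convex underestimating problems*, Math. Programming, 10 (1976), pp. 147–175.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

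[18] A. P. Punnen, P. Sripratak, and D. Karapetyan, *The bipartite unconstrained 0–1 quadratic programming problem: Polynomially solvable cases*, Discrete Appl. Math., 193 (2015), pp. 1–10.

[19] A. C. Reimers and L. Stougie, *Polynomial Time Vertex Enumeration of Convex Polytopes of Bounded Branch-Width*, preprint, arXiv:1404.5584, 2014.

[20] N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A, 13 (1972), pp. 145–147.

[21] G. C. Shephard, *Combinatorial properties of associated zonotopes*, Canad. J. Math., 26 (1974), pp. 302–321.

[22] H. D. Sherali and A. Alameddine, *A new reformulation-linearization technique for bilinear programming problems*, J. Global Optim., 2 (1992), pp. 379–410.

[23] M. Tawarmalani, *New Finite Relaxation Hierarchies for Concavo-Convex, Disjoint Bilinear Programs, and Facial Disjunctions*, preprint, arXiv:2405.11068, 2024.

[24] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
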